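\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A short convergence proof for damped Newton iterations\\ on the Tikhonov-Morozov system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schenkels and Vanroose stated that Newton's method for the Tikhonov normal equations coupled with the discrepancy principle converges if it starts at a Tikhonov solution and uses suitable step sizes. We give a short elementary proof, under the necessary assumption that the noise level lies strictly between the least squares residual and the norm of the data. All step sizes in $(0,1]$ that keep the regularization parameter positive and obey one further scalar bound give convergent iterates, and the limit is the solution if the step sizes have an infinite sum. This yields explicit step sizes that satisfy both norm conditions of Schenkels and Vanroose and lead to the solution. An example shows that the two norm conditions alone do not guarantee that the solution is reached.
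\end{abstract}

\section{Introduction}
Let $A\in\R^{m\times n}$, and let $b\in\R^m$ be a data vector that contains noise of size $\varepsilon$. Tikhonov regularization replaces the linear inverse problem $Ax=b$ by the minimization of $\norm{Ax-b}^2+\alpha\norm{x}^2$ for some $\alpha>0$. Vector norms are Euclidean throughout, and matrix norms are spectral. The minimizer is
\[
x(\alpha)=(A^TA+\alpha I)^{-1}A^Tb .
\]
The graph of $\alpha\mapsto\norm{Ax(\alpha)-b}$ is called the discrepancy curve, and Morozov's principle \cite{morozov} selects the parameter at which this curve has height $\varepsilon$.

One can search for $x$ and $\alpha$ together by applying Newton's method to a coupled system \cite{blomgren,landi,sv}. The main theorem of Schenkels and Vanroose \cite[Theorem 2.5]{sv} says that, from any starting point $(x(\alpha_0),\alpha_0)$, there are step sizes that satisfy two matrix norm inequalities and make the Newton iterates converge. Their argument combines the invertibility of a model Jacobian, a perturbation theorem, several norm estimates and a recursion between successive search directions.

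We replace these tools by one observation. If each spectral component of $x$ is given its own regularization parameter, then a suitably damped Newton step moves all these parameters towards a common value, without overshooting it. Convergence then follows from the monotonicity of their maximum, or of $\alpha$ itself. No result of \cite{sv} is used.

The statement in \cite{sv} has to be made precise in two respects. First, it requires
\begin{equation}\label{eq:solvable}
\min_x\norm{Ax-b}<\varepsilon<\norm{b},
\end{equation}
because otherwise there is no solution or the first Jacobian is singular. We assume \eqref{eq:solvable} throughout, and nothing about the shape or rank of $A$. Second, it must be read as asserting that suitable step sizes \emph{exist}. It is false that \emph{all} step sizes satisfying the two inequalities lead to the solution.

Section~\ref{sec:system} proves the theorem in this form (Theorem~\ref{thm:main}), as a consequence of a result for all step sizes below an explicit bound (Theorem~\ref{thm:conv}). Section~\ref{sec:example} contains the counterexample to the other reading. Section~\ref{sec:related} discusses related methods, and Section~\ref{sec:concl} concludes.

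\section{Tikhonov-Morozov system}\label{sec:system}
We look for a zero $z=(x,\alpha)$, with $\alpha>0$, of the map $F=(F_1,F_2)$ given by
\[
F_1(x,\alpha)=(A^TA+\alpha I)x-A^Tb,\qquad
F_2(x)=\tfrac12\norm{Ax-b}^2-\tfrac12\varepsilon^2 .
\]
Put $g=A^T(b-Ax)$. Then $F_1=\alpha x-g$, and $F_2$ is convex with gradient $-g$.

\subsection{Newton iterations}
The Jacobian of $F$ and the model Jacobian of \cite{sv} are
\[
J(z)=\begin{pmatrix}A^TA+\alpha I&x\\-g^T&0\end{pmatrix},\qquad
D(z)=\begin{pmatrix}A^TA+\alpha I&x\\-x^T&0\end{pmatrix}.
\]
The directions $\Delta z_k=(\Delta x_k,\Delta\alpha_k)$ and iterates $z_k=(x_k,\alpha_k)$ are defined by
\begin{equation}\label{eq:newton}
J(z_{k-1})\Delta z_k=-F(z_{k-1}),\qquad z_k=z_{k-1}+\gamma_k\Delta z_k .
\end{equation}
Let $\tau_k=\alpha_{k-1}+\Delta\alpha_k$ be the parameter that a full step would produce. For a fixed $\omega\in(0,1)$, the step size $\gamma_k$ is taken from
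\[
I_k=\begin{cases}(0,1]&\text{if }\tau_k>0,\\
(0,-\omega\alpha_{k-1}/\Delta\alpha_k]&\text{if }\tau_k\le0.\end{cases}
\]
These are the intervals of \cite{sv}, with the borderline cases $\Delta\alpha_k=0$ and $\tau_k=0$ filled in. They ensure that $\gamma_k\le1$ and $\alpha_k>0$. With $D_{k-1}=D(z_{k-1})$, $\zeta_k=\alpha_{k-1}/\alpha_k$ and
\[
E_k=\gamma_k\begin{pmatrix}\Delta\alpha_kI&\Delta x_k\\-\zeta_k\Delta x_k^T&0\end{pmatrix},\qquad
M_k=\gamma_k\begin{pmatrix}\Delta\alpha_kI&0\\\frac12\Delta x_k^TA^TA&0\end{pmatrix},
\]
the two inequalities of \cite[Theorem 2.5]{sv} are
\begin{equation}\label{eq:sv}
\norm{E_k}\norm{D_{k-1}^{-1}}<1,\qquad
\frac{\norm{D_{k-1}^{-1}}}{1-\norm{E_k}\norm{D_{k-1}^{-1}}}\norm{M_k}<1 .
\end{equation}
Together they are equivalent to $(\norm{E_k}+\norm{M_k})\norm{D_{k-1}^{-1}}<1$.

When we discuss a single step, we drop the index $k$ and mark the new values with a prime.

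\subsection{Above the discrepancy curve}
The vector $A^Tb$ is orthogonal to the kernel of $A^TA$, and it is nonzero by \eqref{eq:solvable}. Its nonzero projections onto the eigenspaces of $A^TA$ give an expansion $A^Tb=\sum_{i=1}^rc_iv_i$. Here $c_i>0$, and the $v_i$ are orthonormal eigenvectors with eigenvalues $\lambda_1>\dots>\lambda_r>0$. As in generalized ridge regression \cite{hoerl}, we use one parameter $\beta_i>0$ for each component:
\begin{equation}\label{eq:beta}
x=\sum_i\xi_iv_i,\qquad \xi_i=\frac{c_i}{\lambda_i+\beta_i},\qquad\text{so that}\qquad g=\sum_i\beta_i\xi_iv_i .
\end{equation}
Since $\partial F_2/\partial\xi_i=-\beta_i\xi_i<0$, the value $F_2(x)$ is strictly increasing in each $\beta_i$. Taking all $\beta_i=\alpha$ gives $x(\alpha)$. So the discrepancy curve increases strictly from $\min_x\norm{Ax-b}$ to $\norm b$, and $F$ has exactly one zero $z_*=(x(\alpha_*),\alpha_*)$ with $\alpha_*>0$.

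We will keep the iterates in the set
\[
\Omega=\{(x,\alpha):\ x\text{ has the form \eqref{eq:beta} with }\beta_i\ge\alpha>0\text{ for all }i\}.
\]
It contains every point $(x(\alpha),\alpha)$, and its points satisfy $F_2(x)\ge F_2(x(\alpha))$.

\begin{lemma}\label{lem:direction}
At every $(x,\alpha)\in\Omega$ the matrices $J$ and $D$ are invertible, and the Newton direction satisfies
\begin{equation}\label{eq:dx}
\Delta x=\sum_i\frac{\beta_i-\tau}{\lambda_i+\alpha}\,\xi_iv_i,\qquad \tau=\alpha+\Delta\alpha .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $F_2(x)\ge0$, then $\tau\le\max_i\beta_i$;
\item[(b)] if $\alpha<\alpha_*$, then $\Delta\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R=(A^TA+\alpha I)^{-1}$. The Schur complements of the leading block in $J$ and $D$ are $g^TRx=\sum_i\beta_i\xi_i^2/(\lambda_i+\alpha)$ and $x^TRx$. Both are positive, so both matrices are invertible. The two rows of the Newton system read
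\[
\Delta x=R(g-\tau x),\qquad g^T\Delta x=F_2(x).
\]
The first is \eqref{eq:dx}. If $\tau>\max_i\beta_i$, then \eqref{eq:beta} and \eqref{eq:dx} give $F_2(x)=g^T\Delta x<0$, which proves (a). Finally, $x(\alpha)-x=R(g-\alpha x)=\Delta x+\Delta\alpha\,Rx$, so by convexity
\[
F_2(x(\alpha))\ge F_2(x)-g^T(x(\alpha)-x)=-\Delta\alpha\;g^TRx .
\]
The left side is negative for $\alpha<\alpha_*$, which proves (b).
\end{proof}

\subsection{Step size}
Besides $\gamma_k\in I_k$, the only upper bound that we need is
\begin{equation}\label{eq:cap}
\gamma_k\tau_k\le\alpha_{k-1}.
\end{equation}
It holds automatically when $\Delta\alpha_k\le0$.

\begin{lemma}\label{lem:step}
A step from a point of $\Omega$ whose size lies in $I_k$ and satisfies \eqref{eq:cap} ends in $\Omega$. The new parameters are
\begin{equation}\label{eq:convex}
\beta_i'=(1-\theta_i)\beta_i+\theta_i\tau,\qquad\text{where}\quad
\theta_i=\gamma\,\frac{\lambda_i+\beta_i'}{\lambda_i+\alpha}\in(0,1].
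\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and put $a=\lambda_i+\alpha$ and $d=a+\gamma(\beta_i-\tau)$. By \eqref{eq:dx}, $\xi_i'=\xi_id/a$. From $\gamma\le1$ and \eqref{eq:cap} we get $\gamma(\lambda_i+\tau)\le a$, and hence $d\ge\gamma(\lambda_i+\beta_i)>0$. So $\xi_i'=c_i/(\lambda_i+\beta_i')$ with
\[
\lambda_i+\beta_i'=(\lambda_i+\beta_i)\,a/d .
\]
Subtracting $\lambda_i+\beta_i$ gives \eqref{eq:convex}, with $\theta_i=\gamma(\lambda_i+\beta_i)/d\in(0,1]$.

It remains to show that $\beta_i'\ge\alpha'$. Put $e=\beta_i-\alpha\ge0$ and $\delta=\alpha'-\alpha$, so that $d=a-\delta+\gamma e$. Then
\[
d\,(\beta_i'-\alpha')=(a+e)a-(a-\delta+\gamma e)(a+\delta)
=\delta^2+e\bigl(a-\gamma(\lambda_i+\alpha')\bigr).
\]
Since $\alpha'$ lies between $\alpha$ and $\tau$, we have $\gamma(\lambda_i+\alpha')\le a$. The right side is therefore nonnegative.
\end{proof}

\begin{theorem}\label{thm:conv}
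Assume \eqref{eq:solvable}, and let $\alpha_0>0$ and $F_1(x_0,\alpha_0)=0$. For every choice of step sizes $\gamma_k\in I_k$ satisfying \eqref{eq:cap}, the iterates \eqref{eq:newton} are well defined, lie in $\Omega$ and converge to a point of $\Omega$. If $\sum_k\gamma_k=\infty$, the limit is $z_*$.
\end{theorem}

\begin{proof}
We have $z_0\in\Omega$, so by the two lemmas all iterates exist and lie in $\Omega$. We will use the following fact twice. If a real sequence is bounded above and its downward moves have a finite sum, then so do its upward moves, and the sequence has finite total variation.

\emph{The sequence $\alpha_k$ has finite total variation.} Suppose first that $F_2(x_k)<0$ for all $k$. Then $F_2(x(\alpha_k))<0$, so $\alpha_k<\alpha_*$ for all $k$, and $\alpha_k$ increases by Lemma~\ref{lem:direction}(b). This settles the first case.

Otherwise $F_2(x_K)\ge0$ for some $K$. Convexity gives $F_2(x')\ge F_2(x)-\gamma g^T\Delta x=(1-\gamma)F_2(x)$, so $F_2(x_k)\ge0$ for all $k\ge K$. Write $B=\max_i\beta_i$. From $z_K$ onwards, \eqref{eq:convex} and Lemma~\ref{lem:direction}(a) give
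\[
B-\beta_i'\ge\theta_i(B-\tau)\ge0\qquad\text{for all }i .
\]
Thus $B$ does not increase, and $\alpha_k\le B_k\le B_K$. By \eqref{eq:convex} again, $\theta_i\ge\kappa\gamma$ with $\kappa=\lambda_r/(\lambda_r+B_K)$. Hence
\[
B-B'\ge\kappa\gamma(B-\tau)\ge\kappa\gamma\max\{\alpha-\tau,0\}=\kappa\max\{\alpha-\alpha',0\}.
\]
So the downward moves of $\alpha_k$ after index $K$ sum to at most $B_K/\kappa$, and the fact applies.

\emph{The iterates converge in $\Omega$.} By \eqref{eq:dx} and $\beta_i\ge\alpha$,
\[
\xi_i'/\xi_i\ge1-|\alpha'-\alpha|/\lambda_r .
\]
In all but finitely many steps, $\log\xi_i$ therefore drops by at most $2|\alpha'-\alpha|/\lambda_r$. It is bounded above by $\log(c_i/\lambda_i)$, so it has finite total variation. Hence $\xi_i$ has finite total variation and a positive limit. The limit of $\alpha_k$ is also positive, since $\alpha_k$ increases whenever it is below $\alpha_*$. The inequalities $\beta_i\ge\alpha$ pass to the limit. Thus $\sum_k\norm{z_k-z_{k-1}}<\infty$ and $z_k\to z_\infty\in\Omega$.

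\emph{The limit.} By \eqref{eq:newton},
\[
\sum_k\gamma_k\norm{F(z_{k-1})}\le\sup_k\norm{J(z_k)}\,\sum_k\norm{z_k-z_{k-1}}<\infty .
\]
If $\sum_k\gamma_k=\infty$, this forces $F(z_\infty)=0$, that is, $z_\infty=z_*$.
\end{proof}

The theorem of Schenkels and Vanroose now follows by writing down a step size.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:solvable}, and let $\alpha_0>0$ and $F_1(x_0,\alpha_0)=0$. There are step sizes $\gamma_k\in I_k$ that satisfy both inequalities \eqref{eq:sv} and for which the Newton iterates are well defined and converge to $z_*$. More precisely, put
\[
N_k=2|\Delta\alpha_k|+2\norm{\Delta x_k}+\tfrac12\norm{A^TA\Delta x_k},\qquad
\bar\gamma_k=\Bigl(1+\frac{2|\Delta\alpha_k|}{\omega\alpha_{k-1}}+N_k\norm{D_{k-1}^{-1}}\Bigr)^{-1}.
\]
Every choice of $\gamma_k\in(0,\bar\gamma_k]$ satisfies $\gamma_k\in I_k$, \eqref{eq:sv} and \eqref{eq:cap}, and gives convergent iterates. The limit is $z_*$ if $\sum_k\gamma_k=\infty$, and this is the case for $\gamma_k=\bar\gamma_k$.
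\end{theorem}

\begin{proof}
Let $z_{k-1}\in\Omega$ and $0<\gamma_k\le\bar\gamma_k$. Then $\gamma_k(\alpha_{k-1}+|\Delta\alpha_k|)\le\alpha_{k-1}$, which gives $\gamma_k\le1$ and \eqref{eq:cap}. Also $\gamma_k|\Delta\alpha_k|\le\omega\alpha_{k-1}/2$, which gives $\gamma_k\in I_k$ and $0<\zeta_k\le2$. Splitting $E_k$ and $M_k$ into their diagonal and off-diagonal parts, we find
\[
\norm{E_k}+\norm{M_k}\le\gamma_kN_k<1/\norm{D_{k-1}^{-1}},
\]
which is \eqref{eq:sv}. So Theorem~\ref{thm:conv} applies, and the iterates converge in $\Omega$. By Lemma~\ref{lem:direction}, $\bar\gamma_k$ is a positive continuous function of $z_{k-1}\in\Omega$. It therefore has a positive limit, and $\sum_k\bar\gamma_k=\infty$.
\end{proof}

The inequalities \eqref{eq:sv} played no part in Theorem~\ref{thm:conv}. We may therefore drop them and take the largest step that this theorem allows, which requires no matrix norm.

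\begin{corollary}\label{cor:rule}
Assume \eqref{eq:solvable}, and let $\alpha_0>0$ and $F_1(x_0,\alpha_0)=0$. With
\[
\gamma_k=\begin{cases}\alpha_{k-1}/(\alpha_{k-1}+\Delta\alpha_k)&\text{if }\Delta\alpha_k>0,\\
\max I_k&\text{otherwise},\end{cases}
\]
the iterates converge to $z_*$, and the convergence is ultimately quadratic.
\end{corollary}

\begin{proof}
This is the largest element of $I_k$ satisfying \eqref{eq:cap}, so $\gamma_k\ge\bar\gamma_k$. As above, the iterates converge in $\Omega$ and $\bar\gamma_k$ has a positive limit. Hence $z_k\to z_*$. Put $h=\norm{z_{k-1}-z_*}$. Since $J(z_*)$ is invertible, Taylor's formula gives $\Delta z_k=O(h)$ and $z_{k-1}+\Delta z_k-z_*=O(h^2)$. For large $k$ we have $\tau_k>0$, and so $1-\gamma_k\le|\Delta\alpha_k|/\alpha_{k-1}=O(h)$. Damping thus changes the full step by $O(h^2)$.
\end{proof}

\subsection{Remarks}
Because $F$ is quadratic, a damped step satisfies
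\[
F(z_k)=(1-\gamma_k)F(z_{k-1})+\gamma_k^2\begin{pmatrix}\Delta\alpha_k\Delta x_k\\\frac12\norm{A\Delta x_k}^2\end{pmatrix}.
\]
In \cite{sv}, the recursion between search directions and the identification of the rescaled Jacobian with $D_{k-1}+E_k$ are derived for $\gamma_k=1$, where the first term vanishes. They are then applied to damped steps. That argument also stops at the claim that the search directions decrease in norm, which does not by itself imply convergence. The proof above uses neither of these steps.

\section{A stalling example}\label{sec:example}
The inequalities \eqref{eq:sv} hold for all sufficiently small step sizes. If $z_0\ne z_*$, they therefore allow steps of total length less than $\norm{z_0-z_*}$, and such steps cannot lead to $z_*$. We now show that this failure also occurs for the explicit step size of \cite[Corollary 2.7]{sv}. When $\Delta\alpha<0<\tau$, that step size is
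\begin{equation}\label{eq:svrule}
\gamma=\min\Biggl\{1,\ \frac{1}{\Bigl(\sqrt{\Delta\alpha^2+\frac14\norm{A^TA\Delta x}^2}+|\Delta\alpha|+\sqrt{1+\alpha^2/\tau^2}\,\norm{\Delta x}\Bigr)\norm{D^{-1}}}\Biggr\}.
\end{equation}

Take $A=\operatorname{diag}(3,1/3)$, $b=(60,10)^T$ and $\varepsilon=6$, so that \eqref{eq:solvable} holds. The function
\[
\phi(\alpha)=F_2(x(\alpha))=\frac12\Bigl(\frac{60\alpha}{9+\alpha}\Bigr)^2+\frac12\Bigl(\frac{90\alpha}{1+9\alpha}\Bigr)^2-18
\]
has value $40.5$, first derivative $40.5$ and second derivative $8.91$ at $\alpha=1$. On the curve $(x(\alpha),\alpha)$ the Newton direction is tangent to the curve, with $\Delta\alpha=-\phi/(d\phi/d\alpha)$. At $\hat z=(x(1),1)$ we thus have $\Delta\alpha=-1$ and $\tau=0$, and $d\tau/d\alpha=8.91/40.5=0.22$ along the curve. Near $\hat z$, the quantity $\tau$ is a smooth function of $z$, and its derivative at $\hat z$ along the Newton direction is $-0.22$.

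At $\hat z$ we also have $x=(18,3)^T$ and $\Delta x=(1.8,2.7)^T$. The second column of $D$ is $(0,10/9,-3)^T$, which is shorter than $\Delta x$. So the number $c=1/(\norm{\Delta x}\norm{D^{-1}})$ lies in $(0,1)$. As $z\to\hat z$ with $\tau(z)>0$, the rule \eqref{eq:svrule} gives
\[
\frac{\gamma}{\tau(z)}\to c,\qquad \frac{\tau(z')}{\tau(z)}\to1-0.22\,c\in(0,1).
\]
Hence there are constants $\rho<1$ and $C$, and a closed ball around $\hat z$ not containing $z_*$, such that every $z$ in the ball with $\tau(z)>0$ satisfies
\[
0<\tau(z')\le\rho\,\tau(z),\qquad \norm{z'-z}\le C\tau(z).
\]
Start at $z_0=(x(\alpha_0),\alpha_0)$ with $\alpha_0>1$ sufficiently close to $1$. Then $\tau(z_0)>0$, and $\norm{z_0-\hat z}+C\tau(z_0)/(1-\rho)$ is smaller than the radius of the ball. By induction the iterates never leave the ball, and they converge to a point other than $z_*$. All these steps satisfy \eqref{eq:cap}, because $\Delta\alpha<0$ in a small enough ball. So the condition $\sum_k\gamma_k=\infty$ cannot be removed from Theorem~\ref{thm:conv}.

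\section{Related methods}\label{sec:related}
The iteration \eqref{eq:newton}, the intervals $I_k$ and the idea of starting at a Tikhonov solution are taken from \cite{sv}, where the Schur complement of $D$ also appears. Blomgren and Chan \cite{blomgren} had earlier applied Newton's method to a system that couples a regularized problem with the discrepancy constraint.

Landi \cite{landi}, Cornelis, Schenkels and Vanroose \cite{csv}, and Li \cite{li} use the Lagrange multiplier $1/\alpha$ as the unknown, in a formulation whose Jacobian is symmetric. They obtain convergence by a backtracking line search on a merit function, and \eqref{eq:solvable} corresponds to Assumption 2.1 of \cite{li}. Their results cover inexact or projected directions, which we do not treat. Newton's method is not invariant under this reformulation, so those results concern different iterates from \eqref{eq:newton}.

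Two ingredients of our proof are classical. The parametrization \eqref{eq:beta} is that of Hoerl and Kennard \cite{hoerl}. The fact that convex combinations cannot raise a maximum is the usual argument behind discrete maximum principles. What we add is that the damped Newton step takes the form \eqref{eq:convex} in these coordinates and leaves $\Omega$ invariant.

\section{Conclusions \& remarks}\label{sec:concl}
Under the necessary assumption \eqref{eq:solvable}, we proved that from every Tikhonov starting point there are step sizes that satisfy the inequalities of Schenkels and Vanroose and lead to the solution. The convergence argument needs no estimate of an inverse, no perturbation theory and no line search. It applies to all step sizes $\gamma_k\in I_k$ that satisfy \eqref{eq:cap} and have an infinite sum.

We do not decide whether \eqref{eq:cap} can be omitted for step sizes that satisfy \eqref{eq:sv} and have an infinite sum. The rule of Corollary~\ref{cor:rule} avoids the computation of $\norm{D^{-1}}$, which is identified as expensive in \cite{sv}, but we have not tested it numerically.

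\end{document}
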